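\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cov}{\widehat{\mathrm{Cov}}}

\title{Minimax Estimation of Factor Overnight GARCH-It\^o Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax rate for the parameters of the factor overnight GARCH-It\^o model. The data are $m$ noisy intraday returns and one overnight return for each of $p$ assets on each of $n$ days, and the idiosyncratic volatility has $\ell_\delta$-sparsity level $\pi_p$, where $0\le\delta<1$. The known convergence rate is $m^{-1/4}+n^{-1/2}+(\pi_p/p)^{1/2}$ plus the error of a loading estimator. We construct an estimator with rate $n^{-1/2}+(\pi_p/p)^{1/\delta}$, the second term being absent when $\delta=0$, and prove that neither term can be improved. Neither $m$ nor $p$ has to diverge. The resulting predictor of the large volatility matrix is consistent in relative Frobenius norm even for fixed $m$ and for $p$ exponential in a power of $n$, whereas the known bound requires $p=o(m)$.
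\end{abstract}

\noindent\textbf{Keywords:} factor model, instrumental variables, microstructure noise, minimax rate, overnight risk

\noindent\textbf{JEL classification:} C13, C32, C55, C58

\section{Introduction}

Daily volatility is commonly forecast with GARCH recursions (Engle, 1982; Bollerslev, 1986; Engle and Kroner, 1995) and measured with noise-robust statistics of intraday prices (Zhang et al., 2005; Barndorff-Nielsen et al., 2008). GARCH-It\^o models connect the two through a diffusion whose daily integrated volatility follows a GARCH recursion (Kim and Wang, 2016). Kim et al.\ (2023) added separate dynamics for the hours in which the market is closed.

For many assets, such dynamics are placed on a few latent factors (Kim and Fan, 2019; Kim et al., 2022). The work closest to ours is Kim, Oh, Song and Wang (2024), which introduced the factor overnight GARCH-It\^o (FOGI) model. Their Theorem 3.1 gives a weighted least squares estimator the rate
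\begin{equation}\label{old}
m^{-1/4}+n^{-1/2}+\nu_{m,n}+(\pi_p/p)^{1/2}.
\end{equation}
Here $n$, $m$ and $p$ count days, intraday returns and assets, $\nu_{m,n}$ is the error of a given loading estimator, and $\pi_p$ is the $\ell_\delta$-sparsity level of the idiosyncratic volatility. Thus \eqref{old} is of order $n^{-1/2}$ only if $m\gtrsim n^2$ and $p\gtrsim n\pi_p$. Their Theorem 4.1, on prediction, contains the term $p^{1/2}(m^{-1/2}+n^{-1})$.

We know of no sharper result for this model, and recent results for related models retain restrictions of the same kind. Song (2026) obtains root-$n$ inference in a network GARCH-It\^o model without latent price factors, assuming $n=o(m)$ when prices are noisy. The bounds of Yuan et al.\ (2026) for autoregressions of volatility matrices carry the high-frequency estimation error. Barigozzi and D'Innocenzo (2026) estimate GARCH-type dynamics of latent factors from low-frequency data as $p,n\to\infty$.

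In this paper, we show that the minimax rate for the FOGI parameter is
\begin{equation}\label{new}
n^{-1/2}+\chi_p,\qquad
\chi_p=\begin{cases}(\pi_p/p)^{1/\delta},&0<\delta<1,\\0,&\delta=0,\end{cases}
\end{equation}
as soon as $m$ and $p/\pi_p$ exceed constants. The terms $m^{-1/4}$ and $\nu_{m,n}$ disappear, and the exponent $1/2$ becomes $1/\delta>1$. Leverage is unrestricted, and the idiosyncratic volatility may move with the factor volatility. For \eqref{new}, sparsity is measured on an envelope common to all times. If each day is only sparse separately, we obtain the upper bound $n^{-1/2}+\pi_p/p$.

Our estimator uses only moment equations that are linear in the realized volatility, so that measurement errors average out across days. This principle is known (Bollerslev and Zhou, 2002; Hansen and Lunde, 2014), and Doz and Renault (2006) used lagged instruments for latent volatility factors in fixed dimension. The difficulty is that such equations, applied to session totals, do not separate the ARCH coefficients from the GARCH coefficients. We prove that three intraday blocks, the following night and the following day identify all four coefficient matrices, globally and with a Lipschitz inverse. We also prove that the instruments are relevant. The idiosyncratic part is removed with known static tools, namely principal component pursuit (Cand\`es et al., 2011; Chandrasekaran et al., 2011; Hsu et al., 2011) and $\ell_1$ decoding (Cand\`es and Tao, 2005). We prove the versions that we need.

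Section \ref{s2} recalls the model and computes its conditional means. Section \ref{s3} gives the estimator and the matching bounds. Section \ref{s4} treats prediction, and Section \ref{s5} concludes. All proofs are in the Appendix.

\section{Factor GARCH-It\^o models}\label{s2}

We begin with notation. The spectral, Frobenius, nuclear and maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The sum of the absolute entries is $\|\cdot\|_1$, and $\|\cdot\|_{1,\Omega}$ restricts that sum to an index set $\Omega$. For vectors and for matrices of fixed size, $|\cdot|$ is the Euclidean norm. Symmetric $r\times r$ matrices are identified isometrically with $\mathbb R^q$, $q=r(r+1)/2$, so linear operators on them are $q\times q$ matrices. The $i$th row of $U$ is $U_i^\top$. Positive constants $c,C$ do not depend on $n,m,p$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

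The $p$ log prices satisfy
\[
dX_t=U\mu_t\,dt+U\,df_t+du_t,\qquad df_t=\sigma_t^\top dW^f_t,\qquad du_t=\vartheta_t^\top dW^u_t,
\]
where $U$ is $p\times r$ and $W^f,W^u$ are independent Brownian motions for a filtration $(\F_t)$. Put $\Sigma_t=\sigma_t^\top\sigma_t$ and $\Theta_t=\vartheta_t^\top\vartheta_t$. On day $k$ the market is open during $(k-1,k-1+\tau]$. The drift equals $\mu_H$ when it is open and $\mu_L$ when it is closed. The daily volatility matrix is
\[
\Gamma_k=U\Big(\int_{k-1}^k\Sigma_t\,dt\Big)U^\top+\Gamma^s_k,\qquad \Gamma_k^s=\int_{k-1}^k\Theta_t\,dt.
\]

\begin{definition}[Kim et al., 2024]\label{def}
The factor follows the FOGI model if, for $0<s\le1$ and $t=k-1+\tau s$,
\begin{align*}
\Sigma_t={}&(1-s)\Sigma_{k-1}+s^2\gamma_H(\omega_{H1}+\Sigma_{k-1})\gamma_H-s\omega_{H2}\\
&+\tau^{-1}\beta_H\Big(\int_{k-1}^t\Sigma_v\,dv\Big)\beta_H+\tau^{-1}(1-s)\nu Z_tZ_t^\top\nu,
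\end{align*}
and, for $t=k-1+\tau+(1-\tau)s$,
\[
\Sigma_t=(1-s)\Sigma_{k-1+\tau}+s^2\gamma_L(\omega_{L1}+\Sigma_{k-1+\tau})\gamma_L-s\omega_{L2}+(1-\tau)^{-1}\beta_Lr_tr_t^\top\beta_L.
\]
Here $r_t=f_t-f_{k-1+\tau}$, and $Z_t=W^Z_t-W^Z_{k-1}$ for a Brownian motion $W^Z$ that may be correlated with $W^f$. All coefficient matrices are symmetric, and the $\omega$'s are positive definite.
\end{definition}

Define
\[
a_k(s)=\frac1\tau\int_{k-1}^{k-1+\tau s}\Sigma_t\,dt,\qquad a_k=a_k(1),\qquad b_k=\frac{r_kr_k^\top}{1-\tau}.
\]
For $J\in\{H,L\}$, let $R_J$ and $B_J$ be the self-adjoint operators $M\mapsto\gamma_JM\gamma_J$ and $M\mapsto\beta_JM\beta_J$. Let $\psi_J$ solve
\begin{equation}\label{ode}
\psi'(s)=(1-s)I+s^2R+B\psi(s),\qquad\psi(0)=0,
\end{equation}
with $(R,B)=(R_J,B_J)$, and put $\varrho_J=\psi_J(1)$ and $\Phi_J=\psi_J'(1)$. By Theorem 2.1 of Kim et al.\ (2024), the conditional means $h_k^H=\E(a_k|\F_{k-1})$ and $h^L_k=\E(b_k|\F_{k-1+\tau})$ satisfy
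\begin{equation}\label{garch}
\begin{split}
h_k^H&=\omega_H^g+\varrho_HR_LR_H\varrho_H^{-1}h_{k-1}^H+\varrho_HR_LB_Ha_{k-1}+\varrho_HB_Lb_{k-1},\\
h_k^L&=\omega_L^g+\varrho_LR_HR_L\varrho_L^{-1}h_{k-1}^L+\varrho_LB_Ha_k+\varrho_LR_HB_Lb_{k-1},
\end{split}
\end{equation}
for constant matrices $\omega_H^g,\omega_L^g$. As in that paper, the parameter of interest is
\[
\theta=(\omega_H^g,\omega_L^g,\gamma_H,\gamma_L,\beta_H,\beta_L,\mu_L).
\]
We need the following version of their calculation for fractions of a day.

\begin{thm}\label{t-mean}
Suppose that $\E|\Sigma_0|^4<\infty$. Up to additive nonrandom terms that do not depend on $k$,
\begin{gather*}
\E\{a_k(s)|\F_{k-1}\}=\psi_H(s)\Sigma_{k-1},\qquad\E(b_k|\F_{k-1})=\varrho_L\Phi_H\Sigma_{k-1},\\
\E(\Sigma_k|\F_{k-1})=\Phi_L\Phi_H\Sigma_{k-1},
\end{gather*}
and
\begin{equation}\label{rec}
\Sigma_k=R_LR_H\Sigma_{k-1}+R_LB_Ha_k+B_Lb_k.
\end{equation}
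\end{thm}

\begin{remark}
For an orthogonal matrix $O$, let $\theta^O$ be obtained by replacing each matrix $M$ in $\theta$ by $O^\top MO$, and $\mu_L$ by $O^\top\mu_L$. The pairs $(U,\theta)$ and $(UO,\theta^O)$ describe the same prices, and the signs of $\gamma_H,\gamma_L,\beta_H,\beta_L$ are immaterial. We write $d_O(\hat\theta,\theta)$ for $\|\hat\theta-\theta^O\|_{\max}$ minimized over these four signs. The rotation can be fixed, up to the order and signs of the factors, by making $\beta_H$ and its estimator diagonal, provided that the eigenvalues of $\beta_H$ are separated.
\end{remark}

\section{Estimation procedure}\label{s3}

\subsection{A model set-up}

We keep the sampling scheme of Kim et al.\ (2024). Opening and closing prices in $[0,n]$ are observed exactly. At the times $k-1+\tau\ell/m$, $0<\ell<m$, each price is observed with an additive error $\epsilon$. The errors are centered, mutually independent, and independent of the price and volatility processes. We include the errors up to time $t$ in $\F_t$. The number of factors $r$ is fixed and known.

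Let $Y_k$ be the $m\times p$ matrix of observed intraday returns on day $k$, and let $D_k=X_k-X_{k-1+\tau}$. For an integer bandwidth $w$ and an integer $ms\le m$, define the $m\times m$ matrix $Q_s$ by
\[
(Q_s)_{\ell\ell'}=1\{\ell\le ms\}\,g\big((|\ell-\ell'|-1)_+/w\big),\qquad g(x)=(1-x^2)_+^2,
\]
and set
\[
\hat\Gamma_k(s)=\tfrac12Y_k^\top(Q_s+Q_s^\top)Y_k,\qquad\phi_s=\frac{\tau^2}{m^2}\sum_{\ell,\ell'}(Q_s)_{\ell\ell'}.
\]
This is a flat-top realized kernel (Barndorff-Nielsen et al., 2008). The flat top makes the noise bias exactly zero. Unless stated otherwise, $w=\lceil m^{1/2}\rceil$. Put
\[
T_H=\frac1n\sum_{k=1}^n\hat\Gamma_k(1),\qquad T_L=\frac1n\sum_{k=1}^nD_kD_k^\top.
\]

\subsection{Factor loading and volatility matrices}

Fix a constant $\kappa\ge2K^2$, where $K$ bounds $\max_i|U_i|$. Let $\hat L$ be a symmetric minimizer of
\[
\|L\|_*+\frac\kappa p\|T_H-L\|_1.
\]
Let $p\check\Lambda$ be the diagonal matrix of its $r$ largest eigenvalues, and let $p^{-1/2}\check U$ contain corresponding orthonormal eigenvectors. We estimate the loadings, and the factor part of any symmetric matrix $T$, by
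\begin{equation}\label{lad}
\begin{split}
\hat U_i&=\arg\min_{|x|\le\kappa}\sum_{j=1}^p\big|(T_H)_{ij}-x^\top\check\Lambda\check U_j\big|,\\
\M(T)&=\arg\min_{M=M^\top}\|T-\hat UM\hat U^\top\|_1.
\end{split}
\end{equation}
All three programs are convex.

\subsection{Minimum distance estimation}

Let $\hat y_k=p^{-1}\hat U^\top D_k$. The instruments are
\[
\hat x_k=\big(p^{-2}\hat U^\top\hat\Gamma_k(1)\hat U,\ \hat y_k\hat y_k^\top,\ \hat y_k\big),\qquad\hat z_k=(\hat x_k,\ldots,\hat x_{k-q+1}).
\]
Put $s_j=j\lfloor m/4\rfloor/m$. We use five responses $G_k^{(j)}$, with coefficients $\Pi_j$ taken from Theorem \ref{t-mean}:
\begin{align*}
G_k^{(j)}&=\tau^{-1}\hat\Gamma_k(s_j),&\Pi_j&=\psi_H(s_j),\qquad j=1,2,3,\\
G_k^{(4)}&=(1-\tau)^{-1}D_kD_k^\top,&\Pi_4&=\varrho_L\Phi_H,\\
G_k^{(5)}&=\tau^{-1}\hat\Gamma_{k+1}(1),&\Pi_5&=\varrho_H\Phi_L\Phi_H.
\end{align*}
Let $\Cov$ denote the sample covariance over $q<k<n$. Let $\hat C_j$ be the matrix with $q$ rows whose $l$th column is $\M\big(\Cov(G_k^{(j)},\hat z_{k-1,l})\big)$. We choose $\hat\gamma_H,\hat\gamma_L,\hat\beta_H,\hat\beta_L$ and $\hat\Xi$ to minimize, to within $1/n$,
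\begin{equation}\label{md}
\sum_{j=1}^5\big|\hat C_j-\Pi_j(\gamma_H,\gamma_L,\beta_H,\beta_L)\,\Xi\big|^2.
\end{equation}
The four coefficient matrices range over symmetric matrices of spectral norm at most one, and $\Xi$ is unrestricted.

The drifts and the average volatilities are estimated by
\begin{align*}
\hat\mu_H&=\frac{\hat U^\top}{\tau np}\sum_{k=1}^n(X_{k-1+\tau}-X_{k-1}),&\hat a&=\frac{\M(T_H)-\phi_1\hat\mu_H\hat\mu_H^\top}{\tau},\\
\hat\mu_L&=\frac1{(1-\tau)n}\sum_{k=1}^n\hat y_k,&\hat b&=\frac{\M(T_L)}{1-\tau}-(1-\tau)\hat\mu_L\hat\mu_L^\top.
\end{align*}
Finally, insert the estimated coefficients in \eqref{garch}, replace every $h^H$ and $a$ by $\hat a$ and every $h^L$ and $b$ by $\hat b$, and solve for $\hat\omega_H^g$ and $\hat\omega_L^g$. This defines $\hat\theta$.

Below, $r,\tau,\delta,K,\kappa,c_0,C_0$ are fixed. Everything else, including $m$, $p$, $\pi_p\ge1$ and $\theta$, may depend on $n$. The upper bounds hold along every such sequence of models, and are uniform in that sense.

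\begin{assumption}\label{a1}~
\begin{enumerate}
\item[(a)] The drifts and coefficient matrices have norm at most $C_0$, and $\|\gamma_J\|_2,\|\beta_J\|_2\in[c_0,1-c_0]$ for $J=H,L$. The singular values of $\beta_L,\varrho_H,\varrho_L,\Phi_H$ are at least $c_0$.
\item[(b)] $\Sigma_t\succeq c_0I$, $\sup_k\E|\Sigma_k|^4\le C_0$, and $n^{-1}\sum_{k=0}^n|\Sigma_k|^2\le C_0$ w.h.p.
\item[(c)] $U^\top U=pI$ and $\max_i|U_i|\le K$.
\item[(d)] Every noise variable satisfies $\E\epsilon^8\le C_0$.
\item[(e)] There is a nonrandom symmetric matrix $\bar\Theta$ with $|\Theta_{t,ij}|\le\bar\Theta_{ij}\le C_0$ for all $t,i,j$, and $\max_i\sum_j\bar\Theta_{ij}^{\,\delta}\le\pi_p$. Here $0\le\delta<1$ and $0^0=0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Kim et al.\ (2024) assume a fourth-moment bound for the realized matrices, and consistent estimators of $U$ and of two weight matrices. We use the primitive conditions (b) and (d) instead. The last part of (b) holds for a stationary ergodic factor and large $C_0$. We add a lower bound on $\Sigma_t$, the envelope in (e), and the invertibility of $\Phi_H$. The last condition is mild. Solving \eqref{ode} gives $\Phi=g_1(B)R+g_2(B)B$ with the positive functions
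\[
g_1(x)=2\int_0^1se^{x(1-s)}ds,\qquad g_2(x)=\int_0^1(1-s)e^{x(1-s)}ds.
\]
Hence $\Phi_H$ is invertible whenever $\gamma_H$ and $\beta_H$ are positive definite. By analyticity, it is invertible for almost every $(\gamma_H,\beta_H)$.
\end{remark}

\begin{thm}\label{t-up}
There are constants $m_0\ge4$ and $\alpha_0>0$ such that the following hold whenever $m\ge m_0$ and $\pi_p/p\le\alpha_0$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a1}, there is a random orthogonal matrix $O$ with
\begin{gather*}
d_O(\hat\theta,\theta)=O_p\big(n^{-1/2}+\chi_p\big),\\
p^{-1/2}\|\hat U-UO\|_F=O_p\big(n^{-1/2}m^{-1/4}+\chi_p\big).
\end{gather*}
\item[(b)] Replace Assumption \ref{a1}(e) by $\Theta_{t,ii}\le C_0$ and $\|\Gamma_k^s\|_2\le C_0\pi_p$ for all $t,i,k$. In place of \eqref{lad}, let $p^{-1/2}\hat U$ contain the $r$ leading eigenvectors of $T_H$, and let $\M(T)=p^{-2}\hat U^\top T\hat U$. Then both bounds hold with $\pi_p/p$ in place of $\chi_p$.
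\end{enumerate}
\end{thm}

The day-by-day sparsity condition of Kim et al.\ (2024) implies the spectral bound in part (b). The next theorem shows that part (a) is sharp for all $m$ and $p$. It concerns $\Tr\,\omega_L^g$, which is unaffected by rotations and signs, so it also bounds $d_O$ from below.

\begin{thm}\label{t-low}
Let $c_0$ be small enough and $C_0$ large enough. Take any sequences $m$, $p$, $\pi_p\in[2,p]$, and any $U$ satisfying Assumption \ref{a1}(c). There are $c>0$ and two sequences of models $P_0,P_1$ satisfying Assumption \ref{a1} such that, for all $n$ and every estimator $\hat t$,
\[
\max_{i=0,1}P_i\big\{|\hat t-\Tr\,\omega_L^g|\ge c(n^{-1/2}+\chi_p)\big\}\ge1/4.
\]
\end{thm}

\begin{remark}
The term $n^{-1/2}$ comes from a change in the overnight volatility that vanishes at the close and at the open, so finer intraday sampling cannot reveal it. The term $\chi_p$ comes from two FOGI models that generate exactly the same law of prices. A radius of non-identifiability also appears in static matrix decomposition (Agarwal et al., 2012). Here the perturbation must in addition respect the GARCH feedback.
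\end{remark}

\section{Large volatility matrix prediction}\label{s4}

\subsection{Idiosyncratic volatility matrices}

For prediction we assume, with Kim et al.\ (2024), that $\Gamma_k^s=\Gamma^s$ for all $k$. The effective sample size $N$ depends on whether intraday data are informative about the overnight part of $\Gamma^s$. We distinguish two cases:
\begin{align*}
&\text{Case I ($\Theta_t=\Gamma^s$ for all $t$):}&N&=nm^{1/2},&T&=T_H/\tau;\\
&\text{Case II (no further restriction):}&N&=n,&T&=T_H+T_L.
\end{align*}
Put $\varpi=(\log p/N)^{1/2}+\chi_p$. In the manner of POET (Fan et al., 2013), let $\hat\Gamma^s$ be $T-\hat U\M(T)\hat U^\top$ with all entries of absolute value below $C_\varpi\varpi$ set to zero.

\subsection{The predictor and its convergence rate}

The target is
\[
\Gamma^*=\E(\Gamma_{n+1}|\F_n)=UHU^\top+\Gamma^s,\qquad H=\E\Big(\int_n^{n+1}\Sigma_t\,dt\Big|\F_n\Big),
\]
and the loss is $\|M\|_{\Gamma^*}=p^{-1/2}\|\Gamma^{*-1/2}M\Gamma^{*-1/2}\|_F$. Projection on the loadings averages the noise over $p$ assets, which permits a shorter bandwidth. Let $\hat\Gamma_k'$ be $\hat\Gamma_k(1)$ computed with $w=\lceil(m/p)^{1/2}\rceil$, and put
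\[
\hat a_k=\frac{\hat U^\top\hat\Gamma_k'\hat U}{\tau p^2},\qquad\hat b_k=\frac{\{\hat y_k-(1-\tau)\hat\mu_L\}\{\hat y_k-(1-\tau)\hat\mu_L\}^\top}{1-\tau}.
\]
With $\hat\varrho=\tau\hat\varrho_H+(1-\tau)\hat\varrho_L\hat\Phi_H$, define
\begin{gather}
\hat H=\tau\hat a+(1-\tau)\hat b+\hat\varrho\sum_{j=0}^{n-1}(\hat R_L\hat R_H)^j\big\{\hat R_L\hat B_H(\hat a_{n-j}-\hat a)+\hat B_L(\hat b_{n-j}-\hat b)\big\},\label{filter}\\
\tilde\Gamma_{n+1}=\varsigma\,\hat U\hat H\hat U^\top+\hat\Gamma^s,\qquad\varsigma=\frac{nm^{1/2}}{nm^{1/2}+p}.\nonumber
\end{gather}
The factor $\varsigma$ applies the familiar idea of shrinking spikes whose directions are estimated imprecisely (Donoho et al., 2018).

\begin{assumption}\label{a2}~
\begin{enumerate}
\item[(a)] $\Theta_t$ is nonrandom, $\Gamma_k^s=\Gamma^s\succeq c_0I$ for all $k$, and $W^u$ is independent of $(f,\Sigma)$.
\item[(b)] The noise variables have sub-Gaussian norms at most $C_0$.
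\item[(c)] $p\to\infty$, $\pi_p^2\le p$ and $\log p=o(N)$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{t-pred}
Let Assumptions \ref{a1} and \ref{a2} hold, let $m\ge m_0$, and let $C_\varpi$ be a large constant. Put $\eta=n^{-1/2}+m^{-1/2}+(\pi_p/p)^{1/2}$. Then $|\hat H-O^\top HO|=O_p(\eta)$, and
\begin{gather*}
\|\hat\Gamma^s-\Gamma^s\|_{\max}=O_p(\varpi),\qquad\|\hat\Gamma^s-\Gamma^s\|_2=O_p(\pi_p\varpi^{1-\delta}),\\
\|\tilde\Gamma_{n+1}-\Gamma^*\|_{\Gamma^*}=O_p\big(\pi_p^{1/2}\varpi^{1-\delta/2}+p^{-1/2}\eta\big).
\end{gather*}
If $\varsigma$ is replaced by one, the last bound gains the term $p^{1/2}/(nm^{1/2})$.
\end{thm}

\begin{thm}\label{t-predlow}
In the setting of Theorem \ref{t-low}, let Assumption \ref{a2}(c) hold. Suppose that $\varpi_0=(\log p/N)^{1/2}$ satisfies $\pi_p\varpi_0^{1-\delta}\le1$ and $\pi_p\varpi_0^{-\delta}\le p^{1-c_1}$ for a fixed $c_1>0$. In either case, for large $n$ and every predictor $\tilde\Gamma$, some model of that case satisfying Assumptions \ref{a1} and \ref{a2} has
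\[
P\big\{\|\tilde\Gamma-\Gamma^*\|_{\Gamma^*}\ge c\,\pi_p^{1/2}\varpi^{1-\delta/2}\big\}\ge1/2.
\]
\end{thm}

\begin{remark}
The term $p^{-1/2}\eta$ is dominated once $p\ge N/n+N/m+N^{1/2}$. The predictor is then rate optimal in the range of Theorem \ref{t-predlow}. For comparison, the bound of Kim et al.\ (2024) is
\[
m^{-1/4}+n^{-1/2}+\nu_{m,n}+\pi_pp^{-1/2}+p^{1/2}(m^{-1/2}+n^{-1}+\nu_{m,n}^2)+\pi_pb_{m,n}^{1-\delta},
\]
where $b_{m,n}=\pi_p/p+\{\log(p\vee m)/(nm^{1/2}+m)\}^{1/2}$. It rests on an assumed concentration inequality, whereas we prove the one we use. Theorem \ref{t-predlow} shows that only $N=n$ is available in Case II. If $p\asymp m\asymp n$, $\delta=0$ and $\pi_p$ is bounded, their bound does not tend to zero. Ours is $n^{-3/4}\sqrt{\log n}$ in Case I and $n^{-1/2}\sqrt{\log n}$ in Case II.
\end{remark}

\section{Conclusion}\label{s5}

The FOGI parameter can be estimated at rate $n^{-1/2}+(\pi_p/p)^{1/\delta}$, and no faster. Accurate measurement of each day's factor volatility is not needed for this. It matters only for filtering the current state. Our results concern rates. We have not derived a limit distribution, optimized the constants $m_0$ and $\alpha_0$, or studied finite-sample performance.

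\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40.

Barigozzi, M. and D'Innocenzo, E. (2026). High-dimensional approximate factor models with score-driven dynamics: estimation and inference. arXiv:2611.20030.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31.

Bollerslev, T. and Zhou, H. (2002). Estimating stochastic volatility diffusion using conditional moments of integrated volatility. \emph{J. Econometrics} 109.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40.

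Cand\`es, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? \emph{J. ACM} 58.

Cand\`es, E. J. and Tao, T. (2005). Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21.

Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. \emph{Ann. Statist.} 46.

Doz, C. and Renault, E. (2006). Factor stochastic volatility in mean models: a GMM approach. \emph{Econometric Rev.} 25.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50.

Engle, R. F. and Kroner, K. F. (1995). Multivariate simultaneous generalized ARCH. \emph{Econometric Theory} 11.

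Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75.

Hansen, P. R. and Lunde, A. (2014). Estimating the persistence and the autocorrelation function of a time series that is measured with error. \emph{Econometric Theory} 30.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57.

Kim, D. and Fan, J. (2019). Factor GARCH-It\^o models for high-frequency data with application to large volatility matrix prediction. \emph{J. Econometrics} 208.

Kim, D., Oh, M., Song, X. and Wang, Y. (2024). Factor overnight GARCH-It\^o models. \emph{J. Financial Econometrics} 22, 1209--1235. Theorem numbers refer to arXiv:2204.06906.

Kim, D., Shin, M. and Wang, Y. (2023). Overnight GARCH-It\^o volatility models. \emph{J. Bus. Econom. Statist.} 41.

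Kim, D., Song, X. and Wang, Y. (2022). Unified discrete-time factor stochastic volatility and continuous-time It\^o models for combining inference based on low-frequency and high-frequency. \emph{J. Multivariate Anal.} 192.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{J. Econometrics} 194.

Rigollet, P. and Tsybakov, A. B. (2012). Comment on ``Minimax estimation of large covariance matrices under $\ell_1$-norm.'' \emph{Statist. Sinica} 22.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Song, X. (2026). Network realized GARCH-It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional It\^o processes with measurement errors. \emph{Ann. Statist.} 41.

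Yuan, H., Lu, K., Li, L. and Li, G. (2026). High-dimensional autoregressive time series modeling for realized volatility matrices. arXiv:2612.43554.

Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales. \emph{J. Amer. Statist. Assoc.} 100.

\endgroup

\appendix
\section{Proofs}

Write $V_k=1+|\Sigma_{k-1}|$ and $\|\zeta\|_{j|k}=\E(|\zeta|^j|\F_{k-1})^{1/j}$.

\subsection{Proof of Theorem \ref{t-mean}}

During trading hours, Gronwall's inequality gives $|\Sigma_t|\le C(V_k+\sup|Z|^2)$. At night, $|\Sigma_t|\le C(1+|\Sigma_{k-1+\tau}|+|r_t|^2)$. Applying the Burkholder--Davis--Gundy and Gronwall inequalities to $\sup|r_t|^8$, after localization, we obtain
\begin{equation}\label{mom}
\Big\|\sup_{k-1\le t\le k}|\Sigma_t|\Big\|_{4|k}\le CV_k.
\end{equation}
The derivative of $\E\{a_k(s)|\F_{k-1}\}$ in $s$ is $\E(\Sigma_t|\F_{k-1})$. At night, the derivative in $s$ of $(1-\tau)^{-1}\E(r_tr_t^\top|\F_{k-1+\tau})$ is $\E(\Sigma_t|\F_{k-1+\tau})$. In each session, Definition \ref{def} turns this into a linear differential equation. Its solution is a nonrandom function plus $\psi_J(s)$ applied to the value of $\Sigma$ at the start of the session. Evaluating the solution and its derivative, and using the tower property, gives the conditional means. Setting $s=1$ in both equations of Definition \ref{def} gives \eqref{rec}. \qed

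\subsection{Proof of Theorem \ref{t-up}}

If $\zeta_k$ is $\F_k$-measurable and $\|\zeta_k\|_{4|k}\le CV_k$, then
\begin{equation}\label{lln}
n^{-1}\sum_{k\le n}|\zeta_k|^2\le C\quad\text{w.h.p.}
\end{equation}
Indeed, the differences $|\zeta_k|^2-\E(|\zeta_k|^2|\F_{k-1})$ are uncorrelated with bounded variance, and Assumption \ref{a1}(b) controls the average of the conditional means.

\begin{lemma}\label{l-ker}
For $1\le w\le\lceil m^{1/2}\rceil$, we have
\begin{align*}
\hat\Gamma_k(s)&=U\{\tau a_k(s)+\phi_s\mu_H\mu_H^\top\}U^\top+\int_{k-1}^{k-1+\tau s}\Theta_t\,dt+E_k(s),\\
D_kD_k^\top&=U\{(1-\tau)b_k+(1-\tau)^2\mu_L\mu_L^\top\}U^\top+\int_{k-1+\tau}^k\Theta_t\,dt+E_k^L,
\end{align*}
where $0\le\phi_s\le Cw/m$ and both errors have mean zero given $\F_{k-1}$. For nonrandom $v,v'$ with $\|v\|_1,\|v'\|_1\le1$, we have $\|v^\top E_k^Lv'\|_{4|k}\le CV_k$ and
\begin{equation}\label{ker}
\|v^\top E_k(s)v'\|_{4|k}\le CV_k\Big\{\sqrt{\frac wm}+\frac{|v|+|v'|}{\sqrt w}+|v||v'|\sqrt{\frac m{w^3}}\Big\}.
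\end{equation}
\end{lemma}

\begin{proof}
Let $\nabla$ be the $m\times(m-1)$ matrix with $(\nabla e)_\ell=e_\ell-e_{\ell-1}$, where $e_0=e_m=0$. Then $Y_kv=\mu+x+\nabla e$, with the following parts. The drift $\mu$ is nonrandom and $|\mu|\le Cm^{-1/2}$. The $x_\ell$ are martingale increments with $\|x_\ell\|_{8|k}\le C(V_k/m)^{1/2}$, by \eqref{mom}. The $e_\ell$ are independent and centered, with $L^8$ norm at most $C|v|$. Decompose $Y_kv'$ in the same way.

The function $u\mapsto g((|u|-1)_+/w)$ vanishes for $|u|\ge w+1$. Its first and second differences are $O(w^{-1})$ and $O(w^{-2})$. Hence $Q=Q_s$ satisfies
\[
\|Q\|_F^2\le Cmw,\quad\|Q\nabla\|_F^2+\|\nabla^\top Q\|_F^2\le\frac{Cm}w,\quad\|\nabla^\top Q\nabla\|_F^2\le\frac{Cm}{w^3}.
\]
The cutoff at row $ms$ adds $O(w)$ and $O(1/w)$ to the last two quantities, which is absorbed because $w^2\le4m$. The matrix $\nabla^\top Q\nabla$ has zero diagonal, since $Q_{\ell,\ell-1}=Q_{\ell\ell}=Q_{\ell,\ell+1}$.

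Martingale differences $d_\ell$ satisfy $\|\sum d_\ell\|_{L^j}^2\le C\sum\|d_\ell\|_{L^j}^2$ for $j=4,8$, by Burkholder's inequality. Apply this twice to each triangular part of a matrix $A$ with zero diagonal. For two martingale difference sequences $d,d'$, it shows that $d^\top Ad'$ is centered with $L^4$ norm at most
\[
C\|A\|_F\max_\ell\|d_\ell\|_{L^8}\max_\ell\|d'_\ell\|_{L^8}.
\]
For independent sequences, the same holds for every $A$. Conditionally on $\F_{k-1}$, this bounds the noise term, the two price--noise terms and the off-diagonal part of $x^\top Qx'$ as in \eqref{ker}. The terms linear in the drift are centered and obey the same bounds, because $|A^\top\mu|\le Cm^{-1/2}\|A\|_F$. The term quadratic in the drift gives $\phi_s$. The diagonal part of $x^\top Qx'$ differs from the integrated covariance by a martingale with $\|\cdot\|_{4|k}\le CV_km^{-1/2}$. The overnight statement is the same calculation with one increment and no noise.
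\end{proof}

The next lemma is deterministic. For a set $\Omega$ of index pairs and a matrix $E$, put $e_i(E)=p^{-1}\sum_{j:(i,j)\notin\Omega}|E_{ij}|$ and $\bar e(E)=p^{-1}\sum_ie_i(E)$.

\begin{lemma}\label{l-dec}
Let $T_H=UMU^\top+E$, where $M$ is symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$. There is a constant $\alpha>0$ with the following property. If $\Omega$ has at most $\alpha p$ elements in each row and column, and $\bar e(E)\le\alpha$, then there is an orthogonal $O$ such that
\begin{gather*}
|\hat U_i-O^\top U_i|\le C\{e_i(E)+\bar e(E)\}\quad\text{for all }i,\\
|\M(UM'U^\top+E')-O^\top M'O|\le C\{\bar e(E')+|M'|\,\bar e(E)\}
\end{gather*}
for all symmetric $M'$ and $E'$.
\end{lemma}

\begin{proof}
Write $\bar e=\bar e(E)$, $L=UMU^\top$, $P=UU^\top/p$, $\Delta=\hat L-L$ and $\Delta_\perp=(I-P)\Delta(I-P)$. Since $\|P\|_{\max}\le K^2/p$,
\[
\|\hat L\|_*\ge\Tr(P\hat L)+\|\Delta_\perp\|_*\ge\|L\|_*-K^2\|\Delta\|_1/p+\|\Delta_\perp\|_*.
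\]
The triangle inequality gives
\begin{equation}\label{l1}
\|E-\Delta\|_1-\|E\|_1\ge\|\Delta\|_1-2\|\Delta\|_{1,\Omega}-2\|E\|_{1,\Omega^c}.
\end{equation}
We have $\Delta-\Delta_\perp=P\Delta+\Delta P-P\Delta P$, and a sign matrix supported on $\Omega$ has spectral norm at most $\alpha p$. As $K\ge1$, it follows that $\|\Delta\|_{1,\Omega}\le3K^4\alpha\|\Delta\|_1+\alpha p\|\Delta_\perp\|_*$. Optimality of $\hat L$ now yields
\[
0\ge(1-2\kappa\alpha)\|\Delta_\perp\|_*+\frac\kappa p\big\{(1-K^2/\kappa-6K^4\alpha)\|\Delta\|_1-2p^2\bar e\big\}.
\]
For small $\alpha$, therefore, $\|\Delta\|_1\le8p^2\bar e$.

The first-order condition provides a subgradient $S$ of $\|\cdot\|_*$ at $\hat L$ with $\|S\|_{\max}\le\kappa/p$. Each eigenvector $v$ of $\hat L$ with nonzero eigenvalue satisfies $Sv=\pm v$. Hence the orthonormal matrix of these eigenvectors has rows of norm at most $\kappa p^{-1/2}$. This gives
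\[
\|\hat L\|_{\max}\le\kappa^2\|\hat L\|_2/p\le\kappa^4\|\hat L\|_1/p^2\le C,
\]
and so $\|\Delta\|_F^2\le Cp^2\bar e$. For small $\alpha$, Weyl's inequality gives $cI\preceq\check\Lambda\preceq CI$, and then $|\check U_i|\le\kappa$.

The eigenvector equation reads $\check U=UG+\Delta\check U\check\Lambda^{-1}/p$, where $G=MU^\top\check U\check\Lambda^{-1}/p$ is bounded. Thus $p^{-1}\sum_i|\check U_i-G^\top U_i|\le C\bar e$. Both matrices have bounded rows, so $|G^\top G-I|\le C\bar e$. Let $O$ be the orthogonal polar factor of $G$. Using also $\check\Lambda=p^{-2}\check U^\top\hat L\check U$, we get
\begin{equation}\label{pilot}
p^{-1}\sum_i|\check U_i-O^\top U_i|+|\check\Lambda-O^\top MO|\le C\bar e.
\end{equation}

Now let $A$ be a linear map into $\mathbb R^J$ with $\|Ax\|_{\max}\le C|x|$ and $|Ax|^2\ge cJ|x|^2$. Then $\|Ax\|_1\ge c'J|x|$, and a set $\Omega'$ of at most $\alpha J$ coordinates carries at most a quarter of $\|Ax\|_1$ when $\alpha$ is small. By the inequality used in \eqref{l1},
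\begin{equation}\label{decode}
\|y-A\hat x\|_1\le\|y-Ax\|_1\quad\Longrightarrow\quad|\hat x-x|\le CJ^{-1}\|y-Ax\|_{1,(\Omega')^c}.
\end{equation}
Apply this to the first program in \eqref{lad} at the feasible point $x=O^\top U_i$. Together with \eqref{pilot}, it gives the first assertion. In particular $|p^{-1}\hat U^\top\hat U-I|\le C\bar e$, and $|\hat U_i|\le\kappa$ by construction. So \eqref{decode} also applies to the second program at $x=O^\top M'O$, which gives the second assertion.
\end{proof}

The following lemma is the identification result.

\begin{lemma}\label{l-id}
Let $\psi,\tilde\psi$ solve \eqref{ode} for pairs $(R,B)$, $(\tilde R,\tilde B)$ of self-adjoint operators of spectral norm at most one. Let $m\ge4$. For every $q\times q$ matrix $A$,
\begin{align}
|B-\tilde B|+|R-\tilde R|+|A-I|&\le C\max_{j\le3}|\psi(s_j)-\tilde\psi(s_j)A|,\label{id1}\\
|B-\tilde B|+|R-\tilde R|&\le C\{|\psi(1)-\tilde\psi(1)|+|\psi'(1)-\tilde\psi'(1)|\}.\label{id2}
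\end{align}
\end{lemma}

\begin{proof}
Put $\Upsilon=B^2-B+2R$, so that $\|\Upsilon\|_2\le4$. Differentiating \eqref{ode} gives
\begin{equation}\label{series}
\psi(s)=sI+\frac{s^2}2(B-I)+\sum_{j\ge3}\frac{s^j}{j!}B^{j-3}\Upsilon.
\end{equation}
Let $\Delta=\psi-\tilde\psi A$ and
\[
F(s)=\Delta'(s)-\tilde B\Delta(s)=(1-s)(I-A)+s^2(R-\tilde RA)+(B-\tilde B)\psi(s).
\]
Let $v$ run through an orthonormal eigenbasis of $\tilde B$, with eigenvalue $\lambda\in[-1,1]$. Then
\begin{equation}\label{intf}
e^{-\lambda s}v^\top F(s)=\{e^{-\lambda s}v^\top\Delta(s)\}'.
\end{equation}
Put $x=(B-\tilde B)v$. To bound $|B-\tilde B|$ it suffices to bound each $|x|$, so assume $x\ne0$ and put $u=x/|x|$.

\emph{Proof of \eqref{id1}.} Let $\alpha$ be the maximum on the right, let $s_0=0$, and let $\varphi(s)=v^\top F(s)u$. By \eqref{intf}, the three integrals $\int_{s_{j-1}}^{s_j}e^{-\lambda s}\varphi(s)ds$ are $O(\alpha)$. A continuous function for which these integrals vanish has a zero inside each interval. So the map from quadratic polynomials to the three integrals is invertible. By compactness, its inverse is bounded uniformly in $\lambda\in[-1,1]$ and $s_1\in[1/7,1/4]$. Hence some quadratic $P$ with coefficients $O(\alpha)$ has the same integrals as $\varphi$, and $P=\varphi$ at points $0<t_1<t_2<t_3$ with $t_j\le j/4$.

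For a function $\zeta$, let $\mathcal L(\zeta)=P_\zeta(0)+P_\zeta'(0)$, where $P_\zeta$ is its quadratic interpolant at $t_1,t_2,t_3$. Then $|\mathcal L(\varphi)|\le C\alpha$. Also $\mathcal L(1-s)=\mathcal L(s^2)=0$ and $\mathcal L(s)=1$, so $\mathcal L(\varphi)=x^\top\mathcal L(\psi)u$.

Let $\mathsf e_i$ and $\mathsf h_i$ be the elementary and complete symmetric polynomials in $t_1,t_2,t_3$, with $\mathsf h_{-1}=0$. For $j\ge3$, the interpolation error of $s^j$ is $\prod_i(s-t_i)\sum_{l=0}^{j-3}s^l\mathsf h_{j-3-l}$. Therefore
\[
\mathcal L(s^j)=\mathsf e_3(\mathsf h_{j-3}+\mathsf h_{j-4})-\mathsf e_2\mathsf h_{j-3}.
\]
Since $\mathsf e_3\le t_2t_3$ and $t_3\mathsf h_{j-4}\le\mathsf h_{j-3}$, the first term lies in $[0,\mathsf e_2\mathsf h_{j-3}]$. Thus $|\mathcal L(s^j)|\le\mathsf e_2\mathsf h_{j-3}\le\frac{11}{16}(3/2)^{j-3}$. By \eqref{series},
\[
\|\mathcal L(\psi)-I\|_2\le\frac{11}4\sum_{j\ge3}\frac{(3/2)^{j-3}}{j!}<\frac{11}4\cdot0.26<\frac34.
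\]
Hence $|x|/4\le\mathcal L(\varphi)\le C\alpha$, and $|B-\tilde B|\le C\alpha$. For every $v$, the quadratic $v^\top\{(1-s)(I-A)+s^2(R-\tilde RA)\}$ now has three weighted integrals of order $\alpha$. So $|I-A|+|R-\tilde RA|\le C\alpha$, which proves \eqref{id1}.

\emph{Proof of \eqref{id2}.} Take $A=I$ and let $\alpha$ be the sum in braces. Both $F(1)$ and $\int_0^1e^{-\lambda s}v^\top F(s)ds$ are $O(\alpha)$. Considering $F(s)-s^2F(1)$, we obtain
\begin{equation}\label{night}
\int_0^1e^{-\lambda s}x^\top\{\psi(s)-s^2\psi(1)\}u\,ds\le C\alpha.
\end{equation}
We have $s^2-s^j\le(j-2)s^2(1-s)$ and $\sum_{j\ge3}(j-2)/j!=3-e$. So \eqref{series} gives
\[
\|\psi(s)-s^2\psi(1)-s(1-s)I\|_2\le4(3-e)s^2(1-s).
\]
The density on $[0,1]$ proportional to $e^{-\lambda s}s(1-s)$ has mean at most $3/4$. Indeed, its mean is $1/2$ at $\lambda=0$, and the derivative of the mean in $\lambda$ is minus the variance, which is at most $1/4$. Since $3(3-e)<0.85$, the left side of \eqref{night} is at least $0.15|x|\int_0^1e^{-\lambda s}s(1-s)ds$. Hence $|B-\tilde B|\le C\alpha$. Finally, $R-\tilde R=F(1)-(B-\tilde B)\psi(1)$.
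\end{proof}

Let $\tilde x_k,\tilde z_k$ be the instruments computed with $U$ in place of $\hat U$. They are $\F_k$-measurable and bounded in $L^4$. Put $\Xi_n=\Cov(\Sigma_{k-1},\tilde z_{k-1})$.

\begin{lemma}\label{l-rank}
If $m_0$ is large and $\alpha_0$ is small, the $q$ singular values of $\Xi_n$ lie in $[c,C]$ w.h.p.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{lln}. Let $y_k=r_k+(1-\tau)\mu_L$, $x_k=(\tau a_k,y_ky_k^\top,y_k)$ and $S_j=\Cov(\Sigma_k,x_{k-j})$. Changing the range of $k$ by a fixed number of days alters these covariances by $o_p(1)$, and we do so without comment.

The quadratic variation of $p^{-1}U^\top u$ over one day is at most $C\pi_p/p$. With Lemma \ref{l-ker}, this gives $\|\tilde x_k-x_k\|_{4|k}\le CV_k\{m^{-1/4}+(\pi_p/p)^{1/2}\}$. By \eqref{lln}, w.h.p.,
\[
|\Xi_n-(S_0,\ldots,S_{q-1})|\le C(m_0^{-1/4}+\alpha_0^{1/2}).
\]
It therefore suffices to treat $(S_0,\ldots,S_{q-1})$, which depends only on the factor.

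Let $\Phi=\Phi_L\Phi_H$ and $\xi_k=\Sigma_k-\E(\Sigma_k|\F_{k-1})$. We first show that
\begin{equation}\label{innov}
\E(\xi_k\xi_k^\top|\F_{k-1})\succeq cI_q.
\end{equation}
Take a symmetric matrix $v$ with $|v|=1$, put $t_0=k-1+\tau$, and let
\[
A_t=(1-\tau)^{-1}e^{(k-t)B_L/(1-\tau)}B_Lv,\qquad t_0\le t\le k.
\]
Then $|A_t|\ge c$, and $\Tr(v\Sigma_k)-r_k^\top A_kr_k$ is $\F_{t_0}$-measurable. By It\^o's formula and Definition \ref{def}, the terms in $r_tr_t^\top$ cancel in the drift of $r_t^\top A_tr_t$, so this drift is also $\F_{t_0}$-measurable. Hence
\begin{align*}
\mathrm{Var}\{\Tr(v\Sigma_k)|\F_{t_0}\}&=4\E\Big(\int_{t_0}^kr_t^\top A_t\Sigma_tA_tr_t\,dt\Big|\F_{t_0}\Big)\\
&\ge4c_0^2\int_{t_0}^k(t-t_0)|A_t|^2dt\ge c,
\end{align*}
which implies \eqref{innov}.

Averages of martingale differences with bounded variance tend to zero. So Theorem \ref{t-mean} gives $S_j=\Phi^jS_0+o_p(1)$ for each fixed $j$. Likewise $\hat S=\Cov(\Sigma_k,\Sigma_k)$ satisfies
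\[
\hat S=\Phi\hat S\Phi^\top+n^{-1}\sum_k\E(\xi_k\xi_k^\top|\F_{k-1})+o_p(1),
\]
and thus $\hat S\succeq cI$ w.h.p. Iterate \eqref{rec} $J$ times in the second argument of $\hat S$. W.h.p., uniformly over unit vectors $v\in\mathbb R^q$,
\[
c\le v^\top\hat Sv\le C\sum_{j<J}|v^\top S_j|+C(1-c_0)^J+o_p(1),
\]
with $C$ independent of $J$. Fix $J$ so that $C(1-c_0)^J\le c/2$. By the Cayley--Hamilton theorem, each $\Phi^j$ with $j<J$ is a combination of $I,\ldots,\Phi^{q-1}$ with bounded coefficients. Hence $\sum_{j<q}|v^\top S_j|\ge c'$ for all unit $v$, w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-up}]
Consider (a). Let $\En$ denote any nonnegative variable bounded by $C\chi_p+O_p(n^{-1/2})$, with $C$ nonrandom. For small $\alpha_0$, each of the finitely many such variables below is w.h.p.\ smaller than any prescribed constant.

\emph{Step 1: loadings.} Take $\alpha$ from Lemma \ref{l-dec}. Let $\Omega=\{(i,j):\bar\Theta_{ij}>\alpha^{-1/\delta}\chi_p\}$ if $\delta>0$, and let $\Omega$ be the support of $\bar\Theta$ if $\delta=0$. For $\alpha_0\le\alpha$, it has at most $\alpha p$ elements in each row and column. By Lemma \ref{l-ker},
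\[
T_H=U(\tau\bar a+\phi_1\mu_H\mu_H^\top)U^\top+S+\bar E,
\]
where $\bar a$ and $\bar E$ are the averages of $a_k$ and $E_k(1)$, $|S_{ij}|\le\bar\Theta_{ij}$, and $\E\bar E_{ij}^2\le C/(nm^{1/2})$. The eigenvalues of the middle matrix lie in $[\tau c_0,C]$ w.h.p. Lemma \ref{l-dec} gives $\bar e(S+\bar E)\le\En$ and, w.h.p.,
\begin{equation}\label{load}
d:=p^{-1/2}\|\hat U-UO\|_F\le C\chi_p+Cp^{-1}\|\bar E\|_F=C\chi_p+O_p(n^{-1/2}m^{-1/4}).
\end{equation}
Replacing $(U,f)$ by $(UO,O^\top f)$ transforms the finitely many coordinates of $\Sigma_k$ and $\tilde z_k$ by orthogonal maps that do not depend on $k$. Bounds proved for the original coordinates therefore hold simultaneously for all $O$, including a random one. We write $O=I$ from now on.

\emph{Step 2: moment equations.} Put
\[
\zeta_k=1+p^{-1}\Big\{|D_k|^2+\|\hat\Gamma_k(1)\|_F+\sum_{j\le3}\|\hat\Gamma_k(s_j)\|_F\Big\}.
\]
Then $\|\zeta_k\|_{4|k}\le CV_k$ and $|\hat x_k-\tilde x_k|\le Cd\zeta_k$. By \eqref{lln} and the Cauchy--Schwarz inequality,
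\[
p^{-1}\|\Cov(G_k^{(j)},\hat z_{k-1,l}-\tilde z_{k-1,l})\|_F\le Cd\quad\text{w.h.p.}
\]
By Theorem \ref{t-mean} and Lemma \ref{l-ker},
\[
G_k^{(j)}=U(M_j+\Pi_j\Sigma_{k-1})U^\top+S_k^{(j)}+E_k^{(j)}.
\]
Here $M_j$ is nonrandom, and $S_k^{(j)}$ is bounded entrywise by $\bar\Theta$. The matrix $E_k^{(j)}$ is $\F_{k+1}$-measurable, has mean zero given $\F_{k-1}$, and has entries bounded in $L^4$. So the entries of $E_k^{(j)}$ and of $\tilde z_{k-1,l}E_k^{(j)}$ are centered, have bounded variance, and are uncorrelated at lags of two or more. This gives
\[
p^{-1}\|\Cov(E_k^{(j)},\tilde z_{k-1,l})\|_F=O_p(n^{-1/2}).
\]
By \eqref{lln}, $\Cov(S_k^{(j)},\tilde z_{k-1,l})$ is bounded entrywise by $C\bar\Theta$ w.h.p. The constant $M_j$ drops out of the covariance. Since $\bar e(\cdot)\le p^{-1}\|\cdot\|_F$, Lemma \ref{l-dec} yields
\[
|\hat C_j-\Pi_j\Xi_n|\le\En,\qquad j=1,\ldots,5.
\]

\emph{Step 3: coefficient matrices.} Comparing the minimizer of \eqref{md} with the true coefficients and $\Xi_n$ gives $|\hat\Pi_j\hat\Xi-\Pi_j\Xi_n|\le\En$. By Lemma \ref{l-rank}, $\Xi_n$ has a bounded right inverse $\Xi_n^+$ w.h.p. With $A=\hat\Xi\Xi_n^+$, we get $|\hat\Pi_jA-\Pi_j|\le\En$. The equations $j\le3$ and \eqref{id1} give
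\[
|\hat B_H-B_H|+|\hat R_H-R_H|+|A-I|\le\En.
\]
The equations $j=4,5$ then become
\[
|(\hat\varrho_L-\varrho_L)\Phi_H|+|\varrho_H(\hat\Phi_L-\Phi_L)\Phi_H|\le\En.
\]
Assumption \ref{a1}(a) and \eqref{id2} give $|\hat B_L-B_L|+|\hat R_L-R_L|\le\En$.

To pass from $R$ to $\gamma$, take a unit vector $v$ with $|v^\top\gamma v|\ge c_0$. Choose the sign of $\hat\gamma$ so that $(v^\top\hat\gamma v)(v^\top\gamma v)\ge0$. The identities
\begin{gather*}
v^\top R(vv^\top)v=(v^\top\gamma v)^2,\qquad R(vv^\top)v=(v^\top\gamma v)\gamma v,\\
R(vu^\top+uv^\top)v=(u^\top\gamma v)\gamma v+(v^\top\gamma v)\gamma u
\end{gather*}
show in turn that the errors in $v^\top\gamma v$, in $\gamma v$, and in $\gamma u$ for any unit $u$ are at most $\En$. The same argument applies to $\beta$.

\emph{Step 4: drifts and intercepts.} Each coordinate of the average session return differs from its mean by $O(n^{-1/2})$ in $L^2$. With \eqref{load}, this gives $|\hat\mu_J-\mu_J|\le\En$. Lemmas \ref{l-ker} and \ref{l-dec} then give $|\hat a-\bar a|+|\hat b-\bar b|\le\En$, where $\bar b$ is the average of the $b_k$. The averages of $h_k^H-a_k$ and $h_k^L-b_k$ are $O_p(n^{-1/2})$. Averaging \eqref{garch} over $k$ therefore shows that, up to $O_p(n^{-1/2})$, the true intercepts are given by the formula defining $\hat\omega_J^g$, evaluated at the true coefficients and $(\bar a,\bar b)$. That formula is Lipschitz in a fixed neighborhood of these values, because $\varrho_H^{-1}$ and $\varrho_L^{-1}$ are bounded. This proves (a).

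Consider (b), and define $\En$ with $\pi_p/p$ in place of $\chi_p$. The integral of $\Theta_t$ over part of a day has spectral norm at most $C_0\pi_p$. So each matrix $T$ to which Lemma \ref{l-dec} was applied has the form $UMU^\top+E$ with $|M|\le C$ and $p^{-1}\|E\|_2\le\En$, w.h.p. The Davis--Kahan theorem gives $d\le Cp^{-1}\|S+\bar E\|_2$, which is \eqref{load} with $\pi_p/p$. Moreover,
\[
|p^{-2}\hat U^\top T\hat U-O^\top MO|\le C(d+p^{-1}\|E\|_2).
\]
These two bounds replace Lemma \ref{l-dec}, and the rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{t-low}}\label{s-base}

\emph{A base model.} Take independent $W^f,W^Z,W^u$, standard normal noise, zero drifts and $\Theta_t=I$. For a small fixed $\beta>0$ and $J=H,L$, let
\[
\Sigma_0=\nu=I,\qquad\gamma_J=\beta_J=\beta I,\qquad\beta^2\omega_{J1}=2I,\qquad\omega_{J2}=I.
\]
By induction over sessions, $\Sigma_t\succeq(1-2s+2s^2)I\succeq I/2$, and $\Sigma_t\succeq I$ at every open and close. We have $\Sigma_k=I+\beta^2(\Sigma_{k-1+\tau}+b_k)$, and the constant in \eqref{mom} does not depend on $\beta\le1$. For small $\beta$, therefore, $\|\Sigma_k\|_{4|k}\le C+|\Sigma_{k-1}|/2$. This bounds the fourth moments. It also gives $\E(|\Sigma_k|^2|\F_{k-1})\le C+|\Sigma_{k-1}|^2/2$, and summing over $k$ yields the last part of Assumption \ref{a1}(b). So Assumption \ref{a1} holds, and it holds uniformly for the small perturbations below.

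\emph{The term $n^{-1/2}$.} Let $P_0$ be the base model. Under $P_1$, let $\beta^2\omega_{L1}=(2-\alpha)I$ and $\omega_{L2}=(1-\alpha)I$. Given the closing value $S=\Sigma_{k-1+\tau}$, the overnight volatility is $A_\alpha(s)+\beta^2r_tr_t^\top/(1-\tau)$, where
\[
A_\alpha(s)=(1-s+\beta^2s^2)S+\{2s^2-s+\alpha s(1-s)\}I.
\]
Since $A_\alpha(1)=A_0(1)$, the recursion \eqref{rec} and its constant are the same in both models. As a function of $S$, the conditional mean $h_k^L$ changes by $\alpha I\int_0^1e^{\beta^2(1-s)}s(1-s)ds$. By \eqref{garch}, $\omega_L^g$ changes by $1-\beta^4$ times this amount. So the two traces differ by at least $c\alpha$.

In both models, the data are the same function of $r_1,\ldots,r_n$, the daytime increments of $(W^f,W^Z)$, the process $u$ and the noise. Only the conditional law of $r_k$ given the past differs. To compare these laws, put $v_s=\{(1-\tau)A_\alpha(s)\}^{-1/2}r_t$. The matrices $A_\alpha(s)$ commute, so for a Brownian motion $W$,
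\[
dv_s=-\tfrac12A_\alpha'(s)A_\alpha(s)^{-1}v_s\,ds+(I+\beta^2v_sv_s^\top)^{1/2}dW_s,\qquad v_0=0.
\]
The diffusion coefficient is Lipschitz, is at least $I$, and does not depend on $\alpha$. Because $S\succeq I$, we have $A_\alpha\succeq cS$ and $-CS\preceq A_\alpha'\preceq CS$. Hence $A_\alpha'A_\alpha^{-1}$ is bounded and differs from $A_0'A_0^{-1}$ by $O(\alpha)$, uniformly in $S$. By Girsanov's theorem, the Kullback--Leibler divergence between the two laws of $v$ is at most $C\alpha^2\int_0^1\E|v_s|^2ds\le C\alpha^2$.

The return $r_k=\{(1-\tau)A_0(1)\}^{1/2}v_1$ is the same function of $v$ in both models. By the chain rule, the divergence between the laws of the data is at most $Cn\alpha^2$. Take $\alpha=cn^{-1/2}$ with small $c$. Pinsker's inequality bounds the total variation distance by $1/2$, so every test errs with probability at least $1/4$ under one of the models.

\emph{The term $\chi_p$, for $\delta>0$.} Let $\varphi$ solve
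\[
\varphi(s)=xs^2-ys+\beta^2\int_0^s\varphi(t)\,dt.
\]
Choose $(x,y)\ne0$ so that $\varphi(1)=0$ and $\max|\varphi|=1$. Then $\bar\varphi=\int_0^1\varphi\ne0$. Otherwise $\varphi(1)=0$ would give $x=y\ne0$, and hence $\bar\varphi=x\int_0^1e^{\beta^2(1-s)}(s^2-s)ds\ne0$.

Under $P_0$, keep the base factor and set $\Theta_t=I+\alpha\{1+\varphi(s)\}UU^\top$ during trading hours. Under $P_1$, set
\[
\beta^2\omega_{H1}=(2+\alpha x)I,\qquad\omega_{H2}=(1+\alpha y)I,
\]
and $\Theta_t=I+\alpha UU^\top$ during trading hours. In both models, $\Theta_t=I$ at night.

Drive the two models by the same Brownian motions. Passing from $P_0$ to $P_1$ adds $\alpha\varphi(s)I$ to the daytime $\Sigma_t$. Since $\varphi(1)=0$, all closing values and overnight paths are unchanged. Given $W^Z$ and the overnight increments of $W^f$, the daytime price increments are Gaussian with instantaneous covariance $U\Sigma_tU^\top+\Theta_t$, and this matrix is the same in both models. So the data have the same law.

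However, $a_k$ changes by $\alpha\bar\varphi I$, while $h_k^L$ and $b_k$ do not change. By \eqref{garch}, $\omega_L^g$ changes by $-\alpha\bar\varphi\beta^2\varrho_LI$, so the traces differ by at least $c\alpha$. The envelope $\bar\Theta_{ij}=1\{i=j\}+2K^2\alpha$ satisfies
\[
\sum_j\bar\Theta_{ij}^{\,\delta}\le1+p(2K^2\alpha)^\delta\le\pi_p
\]
for $\alpha=c\chi_p$ with small $c$. The theorem follows by using, for each $n$, the pair that corresponds to the larger of $n^{-1/2}$ and $\chi_p$. \qed

\subsection{Proof of Theorem \ref{t-pred}}

Write $N_0=nm^{1/2}$ and again $O=I$. We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013): if $\xi$ has independent centered coordinates with bounded sub-Gaussian norms, then
\[
P(|\xi^\top A\xi-\E\xi^\top A\xi|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|_2)\}.
\]

\emph{Step 1: the idiosyncratic matrix.} Split each return into its factor part, including the drift, and the remainder. The matrix $\bar E$ in the proof of Theorem \ref{t-up} splits into three parts.

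The pure factor part is $U\bar FU^\top$ with $|\bar F|=O_p(N_0^{-1/2})$, by Lemma \ref{l-ker} applied to the factor alone.

Each entry of the pure remainder part is a centered quadratic form in independent normal variables and noise variables. Its matrix is block diagonal over days. Each block is built from $n^{-1}$ times $Q_1/m$, $m^{-1/2}Q_1\nabla$ and $\nabla^\top Q_1\nabla$, multiplied by bounded diagonal matrices. These three matrices have Frobenius norm $O(m^{-1/4})$. Their row and column sums show that they have spectral norm $O(m^{-1/2})$. Thus $\|A\|_F^2+\|A\|_2\le C/N_0$.

Given the factor, each entry of the cross part is sub-Gaussian with variance proxy at most $CN_0^{-1}n^{-1}\sum_k\zeta_k^2$. Here
\[
\zeta_k^2=m^{1/2}\big(m^{-1}\|Q_1F_k\|_F^2+\|\nabla^\top Q_1F_k\|_F^2\big),
\]
and $F_k$ is the $m\times r$ matrix of factor increments with drift. The bounds in the proof of Lemma \ref{l-ker} give $\|\zeta_k\|_{4|k}\le CV_k$, so \eqref{lln} applies.

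As $p\to\infty$, a union bound gives $\|\bar E\|_{\max}\le C(\log p/N_0)^{1/2}$ w.h.p. In Case II, the same argument with one increment bounds the average of the $E_k^L$ by $C(\log p/n)^{1/2}$. In both cases, w.h.p., $T=UMU^\top+\Gamma^s+E$ with $|M|\le C$ and $\|E\|_{\max}\le C\varpi$. Lemma \ref{l-dec} gives $\max_i|\hat U_i-U_i|+|\M(T)-M|\le C\varpi$, and hence
\[
\|T-\hat U\M(T)\hat U^\top-\Gamma^s\|_{\max}\le C\varpi\quad\text{w.h.p.}
\]
For $C_\varpi\ge2C$, thresholding gives $|\hat\Gamma_{ij}^s-\Gamma_{ij}^s|\le C'\min(\bar\Theta_{ij},\varpi)$. Summing these bounds and their squares along rows proves the two assertions on $\hat\Gamma^s$, and also
\begin{equation}\label{frob}
p^{-1/2}\|\hat\Gamma^s-\Gamma^s\|_F=O_p(\pi_p^{1/2}\varpi^{1-\delta/2}).
\end{equation}

\emph{Step 2: the factor forecast.} Let $w=\lceil(m/p)^{1/2}\rceil$ in \eqref{ker}. The columns of $U/p$ have $\ell_1$ norm at most one and Euclidean norm $p^{-1/2}$. Hence the $L^2$ norm of $p^{-2}U^\top\hat\Gamma_k'U-\tau a_k$ is at most
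\[
C\{m^{-1/2}+(mp)^{-1/4}+\pi_p/p\}\le C\eta.
\]
Also, the entries of $\hat\Gamma_k'U/p$ are bounded in $L^2$, and those of $\hat\Gamma_k'$ are $O\{(m\wedge p)^{1/2}\}$ in $L^2$. Replacing $U$ by $\hat U$ therefore costs $d+d^2(m\wedge p)^{1/2}$ times a variable with bounded mean. By \eqref{load} and $\chi_p\le\pi_p/p\le p^{-1/2}$, this factor is $O_p(\eta)$. Next,
\[
|\hat y_k-(1-\tau)\hat\mu_L-r_k|\le d\,p^{-1/2}|D_k|+p^{-1}|U^\top(u_k-u_{k-1+\tau})|+|\hat\mu_L-\mu_L|,
\]
and the middle term is $O\{(\pi_p/p)^{1/2}\}$ in $L^2$. Thus $|\hat a_k-a_k|+|\hat b_k-b_k|$ is bounded by a common $O_p(\eta)$ factor times a variable whose mean is bounded uniformly in $k$.

Let $\bar\Sigma=n^{-1}\sum_{k=1}^n\Sigma_{k-1}$ and $\varrho=\tau\varrho_H+(1-\tau)\varrho_L\Phi_H$. Theorem \ref{t-mean} gives
\[
H=\tau\bar a+(1-\tau)\bar b+\varrho(\Sigma_n-\bar\Sigma)+O_p(n^{-1/2}).
\]
Subtracting from \eqref{rec} its average over $k$ gives
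\[
\Sigma_k-\bar\Sigma=R_LR_H(\Sigma_{k-1}-\bar\Sigma)+R_LB_H(a_k-\bar a)+B_L(b_k-\bar b)+(\Sigma_n-\Sigma_0)/n.
\]
So $H$ equals \eqref{filter}, evaluated at the true quantities, up to $O_p(n^{-1/2})$. By Theorem \ref{t-up} and $\|R_LR_H\|_2\le1-c_0$,
\[
\|(\hat R_L\hat R_H)^j-(R_LR_H)^j\|_2\le j(1-c_0/2)^{j-1}O_p(\eta),
\]
simultaneously for all $j$. Summing the geometric series gives $|\hat H-H|=O_p(\eta)$.

\emph{Step 3: the large matrix.} Since $\Gamma^*\succeq c_0(UU^\top+I)$, both $\|\Gamma^{*-1/2}\|_2$ and $\|\Gamma^{*-1/2}U\|_2$ are bounded. Expanding $\hat U=U+(\hat U-U)$ gives
\[
\|\varsigma\hat U\hat H\hat U^\top-UHU^\top\|_{\Gamma^*}=O_p\big\{p^{-1/2}\eta+d+\varsigma p^{1/2}d^2+(1-\varsigma)p^{-1/2}\big\}.
\]
By \eqref{load}, $d=O_p(\varpi)$ and $p^{1/2}d^2=O_p(\chi_p+p^{1/2}/N_0)$. Moreover,
\[
\varsigma p^{1/2}/N_0=(1-\varsigma)p^{-1/2}=p^{1/2}/(N_0+p)\le N_0^{-1/2}.
\]
Together with \eqref{frob}, this proves the bound for the stated $\varsigma$. The same expansion gives the bound for $\varsigma=1$. \qed

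\subsection{Proof of Theorem \ref{t-predlow}}

We adapt the lower bounds for sparse covariance matrices of Cai and Zhou (2012) and Rigollet and Tsybakov (2012), and diagonalize the noise as in Tao et al.\ (2013). Keep the factor and the noise of the base model in Section \ref{s-base}. The hypotheses imply $\chi_p\le\varpi_0$, so $\varpi\le2\varpi_0$. Put
\[
J=\lfloor\pi_p\varpi_0^{-\delta}/2\rfloor\ge1,\qquad l=\lfloor p/(2J)\rfloor\ge\lfloor p^{c_1}\rfloor.
\]

Consider $J\times J$ arrays of $l\times l$ permutation matrices. The number $\xi$ of fixed points of a uniform permutation satisfies $\E(1+t)^\xi\le e^t$ for $t\ge0$. Taking $1+t=l/2$, a uniform array shares at least half of its ones with a given array with probability at most $(2e/l)^{J^2l/2}$. Greedy selection gives a family $\mathcal A$ with $\log|\mathcal A|\ge cpJ\log p$, any two members of which share fewer than half of their ones. Embed each member and its transpose as the off-diagonal blocks of a symmetric $p\times p$ matrix $A$, padded with zeros. Then $\|A\|_2\le J$, $\|A\|_F^2\le pJ$, and $\|A-A'\|_F^2\ge cpJ$ for distinct members.

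Let $\alpha=c_2\varpi_0$ with small $c_2$. In Case I, set $\Theta_t=I+\alpha A$ at all times. In Case II, do so only at night, and keep $\Theta_t=I$ by day. Since $\alpha J\le1/2$ and $1+J\alpha^\delta\le\pi_p$, the assumptions hold.

Reveal the factor path, whose law does not depend on $A$. The remaining intraday returns of one day are Gaussian with covariance $(\tau/m)I\otimes\Theta+\nabla\nabla^\top\otimes I$. The eigenvalues of $\nabla\nabla^\top$ are $4\sin^2\{j\pi/(2m)\}\ge4j^2/m^2$ for $0\le j<m$. In Case I, one trading session thus contributes at most
\[
C\alpha^2\|A\|_F^2\sum_{j\ge0}(1+j^2/m)^{-2}\le C\alpha^2pJm^{1/2}
\]
to the divergence from the model with $A=0$. In either case, one night contributes at most $C\alpha^2pJ$. The total is at most $CN\alpha^2pJ\le\frac14\log|\mathcal A|$ for small $c_2$. By Fano's inequality, for large $n$ every estimator of $A$ errs with probability at least $1/2$ under some member of $\mathcal A$.

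Let $P_\perp=I-UU^\top/p$. The matrix $P_\perp\Gamma^*P_\perp=P_\perp\Gamma^sP_\perp$ is nonrandom and has spectral norm at most $3/2$. Hence
\[
\|\tilde\Gamma-\Gamma^*\|_{\Gamma^*}\ge cp^{-1/2}\|P_\perp(\tilde\Gamma-\Gamma^s)P_\perp\|_F.
\]
For distinct members, $\|P_\perp(A-A')P_\perp\|_F\ge c(pJ)^{1/2}-4r^{1/2}J\ge c'(pJ)^{1/2}$, because $J=o(p)$. A predictor whose loss is below a small multiple of $\alpha J^{1/2}\asymp\pi_p^{1/2}\varpi^{1-\delta/2}$ would therefore identify $A$. This proves the theorem. \qed

\section{Notation table}

\begin{center}
\begin{tabular}{ll}\hline
Notation&Meaning\\\hline
$n,m,p,r$&numbers of days, intraday returns, assets and factors\\
$\Sigma_t,\Theta_t$&instantaneous factor and idiosyncratic volatility matrices\\
$a_k,b_k$&normalized intraday volatility and squared overnight factor return\\
$R_J,B_J$&operators induced by $\gamma_J,\beta_J$\\
$\psi_J,\varrho_J,\Phi_J$&solution of \eqref{ode}, and its value and derivative at one\\
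$\M(T)$&estimated factor part of the matrix $T$\\
$\pi_p,\delta,\chi_p$&sparsity level, sparsity exponent, and the term in \eqref{new}\\
$N,\varpi,\eta$&effective sample size, entrywise rate and filtering rate\\\hline
\end{tabular}
\end{center}

\end{document}
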